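\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\bW}{\bar W}
\newcommand{\dbW}{\dot{\bar W}}

\title{A Short Proof of Uniform-in-Time Weak Propagation-of-Chaos,\\
at the Monte-Carlo Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Glasgow and Bruna proved that a shallow network of width $m$, trained by gradient
descent, stays close to its mean-field limit for all time, provided that the
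mean-field excess loss satisfies $\int_0^\infty\sqrt{\cL_t}\,dt<\infty$. We give a
short proof of their theorem, covering finite data, positive step size, and both
Euclidean and spherical weights. It rests on two energy inequalities, each obtained by
completing a square, and two applications of McDiarmid's inequality. The resulting
bound is also stronger. Integrability of $\sqrt{\cL_t}$ alone gives a squared error of
order $1/m$ in the width, with no dimension factor, where the earlier bound was of
order $(d/m)^{1/3}$.
\end{abstract}

\section{Introduction}

\paragraph{Shallow Networks and their Mean-Field Limit:}
A network $x\mapsto\frac1m\sum_{i}\sigma(w_i^\top x)$ depends on its weights only
through their empirical distribution. As $m$ grows, the distribution $\hat\rho_t$ after
training for time $t$ approaches a Wasserstein gradient flow $\rho_t$
\cite{CB18,MMN18}. To use a convergence result for $\rho_t$ at finite width, one must
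bound the distance between the outputs $f_{\hat\rho_t}$ and $f_{\rho_t}$. Such a bound
is called weak propagation-of-chaos (PoC). The classical coupling method \cite{Szn91}
gives one that grows exponentially with $t$.

\paragraph{Uniform-in-Time Bounds from the Decay of the Loss:}
Glasgow and Bruna \cite[Theorem 2]{GB26} removed the dependence on $t$ whenever the
excess loss $\cL_t$ of $\rho_t$ has an integrable square root. Up to logarithms, their
bound on the squared distance is of order $(d/m)^{1/3}$ in general, and $d/m$ if
$\int t^2\sqrt{\cL_t}\,dt<\infty$. They linearize the dynamics of the coupling error,
prove concentration uniformly over neurons and times, and compare the source term of
the linearization with its limit at $t=\infty$. The remainder of the linearization
involves higher norms of the coupling error, so they close the argument by a joint
induction on three norms.

\paragraph{Our Contributions:}
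We give a proof that needs none of these steps, and that loses nothing in the rate.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Suppose the kernel is smooth with constant $C$, and
$S:=1+\int_0^\infty\sqrt{\cL_t}\,dt<\infty$. Train with step size $\eta$ on a sample
with statistical error $\eps_n$. Then with probability $1-\delta$ over the
initialization,
\[
\sup_{t\ge0}\|f_{\hat\rho_t}-f_{\rho_t}\|^2
\le O\big(\exp(2CS)\big)\Big(\frac{\log(3/\delta)}{m}+\eps_n+\eta\Big).
\]
\end{theorem}

The theorem of \cite{GB26} follows at once (Corollary~\ref{cor:GB}). The order $1/m$
cannot be improved, since it is the mean squared error at $t=0$. The only outside
results we use are Gr\"onwall's and McDiarmid's inequalities and a textbook fact on
differentiating feature maps.

\paragraph{Related Work}\mbox{}

\noindent\textit{PoC without noise:}
From \cite{GB26} we keep the setting, the control of the mean-field velocities by
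$\sqrt{\cL_t}$, and the last step of the proof: after a cutoff time, both networks
remain near the target because their losses are nearly monotone. The linearization in
\cite{GB26} comes from Glasgow, Wu and Bruna \cite{GWB25}. Earlier, Chen, Rotskoff,
Bruna and Vanden-Eijnden \cite{CRBV20} used $\sqrt{\cL_t}$ to bound negative curvature,
and used a positivity argument to bound time averages of the fluctuations in the limit
$m\to\infty$, assuming $\int t\sqrt{\cL_t}\,dt<\infty$. Our Claim~\ref{cl:avg} is a
finite-width counterpart of their estimate. More recently, Kawata, Nitanda and Suzuki
\cite{KNS26} treated perturbed flows on polynomial time horizons, under an assumption
on third moments of the coupling error.

\smallskip
\noindent\textit{Energy methods:}
Passing from an averaged bound to a pointwise one by inserting the weight $t$ is
classical for convex gradient flows \cite{Bre73}. Comparing two least-squares flows in
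function space through a Lipschitz Jacobian is familiar from lazy training
\cite{COB19,BL23}. Curvature bounds in terms of the loss also underlie the stability
analyses of \cite{RK21,TT23}.

\paragraph{Notation.}
Functions of $x$ carry the $L^2(\cD)$ norm. Configurations
$W=(W(1),\dots,W(m))\in(\R^d)^m$ carry the normalized inner product
$\langle U,W\rangle=\frac1m\sum_iU(i)^\top W(i)$, and gradients in $W$ and adjoints
refer to it. Linear and multilinear maps carry the operator norm. The notation
$O(\cdot)$ hides absolute constants only.

\section{Setting and Preliminaries}

\subsection{Projected Gradient Dynamics}

We work in the setting of \cite{GB26}. Weights lie in $\cS=\R^d$ or
$\cS=\mathbb S^{d-1}$, with convex hull $\bar\cS$. The tangent projection $P_w$ is $I$
in the first case and $I-ww^\top$ in the second, and $P_W$ applies it to each neuron.
Given a data distribution $\cD$, put $f^*(x)=\E[y\mid x]$ and
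\[
\Phi(w):=\sigma(w^\top\cdot\,)\in L^2(\cD),\qquad
f_\rho:=\E_{w\sim\rho}\Phi(w),\qquad
\cL(\rho):=\|f_\rho-f^*\|^2 .
\]
Define the kernels
\[
K(w,w'):=\langle\Phi(w),\Phi(w')\rangle,\qquad
Q(w,w'):=\E_{\cD}\big[(\sigma(w^\top x)-y)(\sigma(w'^\top x)-y)\big].
\]
A neuron at $w$ in the network $\rho$ has velocity
\[
\nu(w,\rho):=-P_w\,\E_{w'\sim\rho}\nabla_wQ(w,w')=-P_w\,D\Phi(w)^*(f_\rho-f^*).
\]
Replacing $\cD$ by the empirical distribution $\hat\cD$ of $n$ samples in $Q$ gives
$\hat Q$, and the first formula for $\nu$ then gives $\hat\nu$.

\subsection{The Coupled Systems}

The mean-field flow is $\rho_t=(\xi_t)_\#\rho_0$, where
$\dot\xi_t(w)=\nu(\xi_t(w),\rho_t)$ and $\xi_0(w)=w$. We write $\cL_t:=\cL(\rho_t)$.
Draw $w_1,\dots,w_m$ independently from $\rho_0$. The trained weights $W_t\in\cS^m$,
with empirical distribution $\hat\rho_t$, solve
\[
\dot W_t(i)=P_{W_t(i)}\,\hat\nu\big(W_{t_\eta}(i),\hat\rho_{t_\eta}\big),\qquad
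W_0(i)=w_i,\qquad t_\eta:=\eta\lfloor t/\eta\rfloor ,
\]
with $t_\eta:=t$ if $\eta=0$. This path is continuous and piecewise $C^1$, and
statements about time derivatives are meant away from the break points. The reference
weights are $\bW_t(i):=\xi_t(w_i)$.

For $W\in\cS^m$, the output and its tangential Jacobian are
\[
f_W:=\frac1m\sum_i\Phi(W(i)),\qquad
J(W)U:=\frac1m\sum_iD\Phi(W(i))P_{W(i)}U(i).
\]
Set $J_t:=J(W_t)$ and $\bar J_t:=J(\bW_t)$. We follow the errors in the weights, in the
output, and in the sampling:
\[
\Delta_t:=W_t-\bW_t,\qquad e_t:=f_{W_t}-f_{\rho_t},\qquad g_t:=f_{\bW_t}-f_{\rho_t}.
\]
Thus $\Delta_0=0$ and $e_0=g_0$. The goal is to bound $\sup_t\|e_t\|$.

\section{Technical Approach}

For two gradient flows of a \emph{linear} least-squares model $W\mapsto JW$, the
differences in weights and outputs satisfy $e=J\Delta$, $\dot\Delta=-J^*e$ and
$\dot e=J\dot\Delta$. Then $\frac{d}{dt}\|\Delta\|^2=-2\|e\|^2$, and $\|e\|$ does not
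increase. We measure by how much the three relations fail in our system:
\[
p_t:=e_t-J_t\Delta_t,\qquad q_t:=\dot\Delta_t+J_t^*e_t,\qquad
h_t:=\dot e_t-J_t\dot\Delta_t .
\]

\begin{lemma}[Energy inequalities]\label{lem:energy}
We have
\begin{align}
\tfrac{d}{dt}\|\Delta_t\|^2+\|e_t\|^2&\le\|p_t\|^2+2\|\Delta_t\|\|q_t\|,\label{eq:E1}\\
\tfrac{d}{dt}\|e_t\|^2&\le\|q_t\|^2+2\|e_t\|\|h_t\|.\label{eq:E2}
\end{align}
\end{lemma}

\begin{proof}
First, $\frac{d}{dt}\|\Delta\|^2=-2\langle J\Delta,e\rangle+2\langle\Delta,q\rangle$,
and $-2\langle J\Delta,e\rangle\le\|e-J\Delta\|^2-\|e\|^2$. Second,
$\frac{d}{dt}\|e\|^2=2\langle J^*e,\dot\Delta\rangle+2\langle e,h\rangle$, and
$2\langle J^*e,\dot\Delta\rangle\le\|\dot\Delta+J^*e\|^2$.
\end{proof}

The Taylor remainder of the network enters only through $p_t$, which lives in function
space. There it is an average over neurons, and is controlled by $\|\Delta_t\|^2$. This
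is why no other norm of $\Delta_t$ is needed.

The plan is as follows, with $\gamma\approx m^{-1/2}$. Inequality \eqref{eq:E1} shows
that $\|e_t\|^2$ is of order $\gamma^2$ on average up to a time $T\approx1/\gamma$.
Inequality \eqref{eq:E2}, weighted by $t$, makes this hold at every $t\le T$. By time
$T$ the loss $\cL_T\le S^2/T^2$ is itself of order $\gamma^2$, and from then on both
networks stay near $f^*$.

\section{Formal Statement and Proof of the Main Result}

\subsection{Formal Theorem Statement}

Fix $C\ge1$, the constant called $C_{\mathrm{reg}}$ in \cite{GB26}.

\begin{assumption}[Smoothness]\label{as:smooth}
The derivative $\nabla_w\nabla_{w'}K$ is continuous, and both
$\|\nabla_w\nabla_{w'}K\|$ and $\|\nabla^2_w\nabla^2_{w'}K\|$ are at most $C/11$ on
$\bar\cS\times\bar\cS$. Every $w$ in the support of $\rho_0$ has $\|w\|\le C$.
\end{assumption}

\begin{assumption}[Data sample]\label{as:data}
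For some $\eps_n\in[0,1]$, with probability at least $1-\delta_n$ over $\hat\cD$, for
all $w,w'\in\cS$,
\[
|\hat Q-Q|\le\eps_n,\quad
\|\nabla_w(\hat Q-Q)\|\le\eps_n(1+\|w'\|),\quad
\|\nabla_w^2\hat Q\|\le\tfrac{2C}{11},\quad
\|\nabla_w\nabla_{w'}\hat Q\|\le\tfrac{C}{11}.
\]
\end{assumption}

These conditions are contained in Assumptions 1 and 2 of \cite{GB26}, where
$\delta_n=n^{-\Theta(1)}$. In the notation there, the bounds on $\hat Q-Q$ and its
gradient are those for the classes $\mathcal F'$ and $\mathcal F$, and the last two
bounds follow from
$\hat Q(w,w')=K_{\hat\cD}(w,w')-F_{\hat\cD}(w)-F_{\hat\cD}(w')+\E_{\hat\cD}y^2$. We do
not need their Assumption 3, on uniform convergence over the neurons.

\begin{theorem}[Uniform PoC at the Monte-Carlo rate]\label{thm:main}
Let Assumptions~\ref{as:smooth} and~\ref{as:data} hold, let $0\le\eta\le0.1/C$, and
suppose that $S:=1+\int_0^\infty\sqrt{\cL_t}\,dt<\infty$. For every $m\ge1$ and
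$\delta\in(0,1)$, with probability at least $1-\delta-\delta_n$,
\[
\sup_{t\ge0}\|f_{\hat\rho_t}-f_{\rho_t}\|^2
\le O\big(\exp(2CS)\big)\Big(\frac{\log(3/\delta)}{m}+\eps_n+\eta\Big).
\]
\end{theorem}

To state the result of \cite{GB26}, let $\mathcal H$ be the reproducing kernel Hilbert
space of $K$, let $m_\rho:=\E_{w\sim\rho}K(w,\cdot)$, and put
\begin{gather*}
\bar\eps_m:=2C^7(1+S)\log(m)\log(dm)\sqrt{d/m},\qquad
\eps_\eta:=2C^2(\eta+\eta^2),\\
\tilde S(t):=1+\min\Big(t,\int_0^\infty\min(t,s)\sqrt{\cL_s}\,ds\Big).
\end{gather*}
Their bound is an infimum over $t$ up to a particular horizon $t^*$. We allow any
horizon.

\begin{corollary}[Theorem 2 of \cite{GB26}]\label{cor:GB}
Under the same hypotheses, with probability at least $1-1/m-\delta_n$, for every
$t^*\ge0$,
\[
\sup_{s\ge0}\|m_{\hat\rho_s}-m_{\rho_s}\|_{\mathcal H}^2\le
4\inf_{t\le t^*}\Big[2\cL_t+O\Big(C^6S^2\exp(2CS)
\big(\bar\eps_m^2\tilde S(t)^2+(\eps_n+\eps_\eta)^{1/2}\big)\Big)\Big].
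\]
\end{corollary}

\begin{proof}
Both $\|m_\rho-m_{\rho'}\|^2_{\mathcal H}$ and $\|f_\rho-f_{\rho'}\|^2$ equal
$\iint K\,d(\rho-\rho')^{\otimes2}$. We may assume $m\ge2$. Take $\delta=1/m$, and note
that $\tilde S\ge1$, that $\log(3m)/m=O(\bar\eps_m^2)$, and that
$\eps_n+\eta\le2(\eps_n+\eps_\eta)^{1/2}$.
\end{proof}

\begin{remark}[The range of $\eps_n$]
The restriction to small $\eps_n$ is implicit in \cite{GB26}, where the additive
$4\eps_n$ of Claim 14 is absorbed into the square-root term. On the sphere, or when
$\sigma$ has total variation at most $C$ as in their regularity assumption, any two
networks are within distance $C$. The bound of Corollary~\ref{cor:GB} is then trivial
for $\eps_n>1$.
\end{remark}

\begin{remark}[Population gradient flow]
If $\hat\cD=\cD$ and $\eta=0$, we may drop Assumption~\ref{as:data} and take
$\eps_n=\delta_n=0$. It is used only in Lemma~\ref{lem:gd}, which is immediate in this
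case. If moreover $\cL_t\le\max(1,t+1-B)^{-c}$ with $B\ge0$ and $c>2$, then
$S\le B+c/(c-2)$. So the rate $m^{-\min(c,6)/6}$ of \cite[Corollary 6]{GB26} improves
to $m^{-1}$.
\end{remark}

\subsection{Preliminary Lemmas and Notation}

Assume the hypotheses of Theorem~\ref{thm:main}, and define the deterministic
quantities
\[
a:=\sqrt{C/11},\quad
\gamma:=4C^2S\Big(\frac{\log(3/\delta)}{m}+\eps_n+\eta\Big)^{1/2},\quad
A:=5\exp(4aS),\quad
T:=\Big\lfloor\frac{1}{\gamma\sqrt{CA}}\Big\rfloor .
\]
Let $\kappa:=1$ on the sphere and $\kappa:=C+aS$ on $\R^d$, so that
$1\le\kappa\le2CS$. The four lemmas below are proved in Section~\ref{sec:lemmas}.

\begin{lemma}[Taylor bounds]\label{lem:taylor}
The maps $\Phi$ and $D\Phi$ are $a$-Lipschitz on $\bar\cS$. For $W,W'\in\cS^m$,
\[
\|J(W)-J(W')\|\le2a\|W-W'\|,\qquad
\|f_W-f_{W'}-J(W)(W-W')\|\le a\|W-W'\|^2 .
\]
\end{lemma}

\begin{lemma}[The mean-field flow]\label{lem:mf}
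For $w$ in the support of $\rho_0$, we have $\|\dot\xi_t(w)\|\le a\sqrt{\cL_t}$ and
$\|\xi_t(w)\|\le\kappa$. Moreover,
\[
\dot\cL_t=-2\,\E_{\rho_0}\|\dot\xi_t\|^2,\qquad t\sqrt{\cL_t}\le S,\qquad
\int_0^\infty t\cL_t\,dt\le S^2,
\]
and $\|f_\rho-f^*\|\le a(\kappa+\E_{w\sim\rho}\|w\|)$ for every distribution $\rho$ on
$\cS$.
\end{lemma}

\begin{lemma}[Sampling the neurons]\label{lem:sample}
With probability at least $1-\delta$,
\[
G:=\|g_0\|+\int_0^\infty\|\dot g_t\|\,dt\le\gamma
\qquad\text{and}\qquad
Z:=\int_0^Tt^2\|\dbW_t\|^2\,dt\le(1+a^2)S^2 .
\]
\end{lemma}

\begin{lemma}[Finite data and step size]\label{lem:gd}
Let $\zeta_t:=\dot W_t+J_t^*(f_{W_t}-f^*)$. On the event of Assumption~\ref{as:data},
we have $\|\zeta_t\|\le\gamma^2$ whenever $\|\Delta_t\|\le1$, and
$\cL(\hat\rho_t)\le\cL(\hat\rho_s)+2\eps_n$ for all $t\ge s$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

We work on the events of Lemmas~\ref{lem:sample} and~\ref{lem:gd}, and write
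$u_t:=\|\Delta_t\|^2$. With $r_t:=f_{\rho_t}-f^*$, the dynamics read
\[
\dot W=-J^*(r+e)+\zeta,\qquad \dbW=-\bar J^*r,\qquad
\dot e=J\dot W-\bar J\dbW+\dot g .
\]
The last identity holds because $e=f_W-f_{\bW}+g$ and both velocities are tangent to
$\cS^m$. Hence
\[
p=g+(f_W-f_{\bW}-J\Delta),\qquad q=\zeta-(J-\bar J)^*r,\qquad
h=\dot g+(J-\bar J)\dbW .
\]
Now $\|g_t\|\le G\le\gamma$ and $\|r_t\|=\sqrt{\cL_t}$. So whenever $u_t\le1$,
Lemmas~\ref{lem:taylor} and~\ref{lem:gd} give
\begin{equation}\label{eq:defects}
\|p_t\|\le\gamma+au_t,\qquad
\|q_t\|\le\gamma^2+2a\sqrt{\cL_tu_t},\qquad
\|h_t\|\le\|\dot g_t\|+2a\sqrt{u_t}\,\|\dbW_t\| .
\end{equation}
The next two claims are trivial if $T=0$, so in their proofs we assume $T\ge1$.

\begin{claim}[Averaged bound]\label{cl:avg}
For $t\le T$, we have $u_t+\int_0^t\|e_s\|^2ds\le A\gamma^2t\le1$.
\end{claim}

\begin{proof}
The choice of $T$ gives $A\gamma^2T\le1/(CT)\le1$. Let
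$y_t:=u_t+\int_0^t\|e_s\|^2ds$, and let $\tau\le T$ be maximal such that
$u_t\le1/(CT)$ on $[0,\tau]$. On this interval, \eqref{eq:E1} and \eqref{eq:defects}
give
\[
\dot y_t\le(\gamma+au_t)^2+2\gamma^2+4a\sqrt{\cL_t}\,u_t
\le4\gamma^2+\Big(4a\sqrt{\cL_t}+\frac{2}{11T}\Big)y_t .
\]
Since $y_0=0$, Gr\"onwall's inequality yields
$y_t\le4\exp(4aS+\frac2{11})\gamma^2t\le0.97A\gamma^2t$ on $[0,\tau]$. In particular
$u_\tau<1/(CT)$, so $\tau=T$ by continuity.
\end{proof}

\begin{claim}[Pointwise bound]\label{cl:sup}
We have $M:=\max_{t\le T}\|e_t\|\le3CS\sqrt A\,\gamma$.
\end{claim}

\begin{proof}
For $s\le T$, combine \eqref{eq:E2} and \eqref{eq:defects} with the inequality
$4as\|e_s\|\sqrt{u_s}\|\dbW_s\|\le\|e_s\|^2+4a^2s^2\|\dbW_s\|^2u_s$ to get
\[
\frac{d}{ds}\big(s\|e_s\|^2\big)\le
2\|e_s\|^2+\big(8a^2s\cL_s+4a^2s^2\|\dbW_s\|^2\big)u_s+2s\gamma^4+2sM\|\dot g_s\| .
\]
Integrate over $[0,t]$ and divide by $t\in(0,T]$. Claim~\ref{cl:avg} bounds both
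$\int_0^t\|e_s\|^2ds$ and $\max_{s\le t}u_s$ by $A\gamma^2t$. With
Lemmas~\ref{lem:mf} and~\ref{lem:sample}, we obtain
\[
\|e_t\|^2\le(2+8a^2S^2+4a^2Z)A\gamma^2+T\gamma^4+2GM
\le4C^2S^2A\gamma^2+2\gamma M ,
\]
where we used $a^2Z\le C^2S^2/10$ and $T\gamma^2\le1\le A/5$. Taking the supremum over
$t$ and solving the quadratic inequality gives
$M\le2CS\sqrt A\,\gamma+2\gamma\le3CS\sqrt A\,\gamma$.
\end{proof}

It remains to treat $t\ge T$. Lemma~\ref{lem:mf} gives
$(1+T)\sqrt{\cL_T}\le2a\kappa+S$, and $1/(1+T)\le\gamma\sqrt{CA}$. Therefore
$\sqrt{\cL_T}\le3C^2S\sqrt A\,\gamma$. By Lemma~\ref{lem:gd} and the monotonicity of
$\cL_t$,
\[
\|e_t\|\le\sqrt{\cL(\hat\rho_t)}+\sqrt{\cL_t}
\le\sqrt{\cL(\hat\rho_T)}+\sqrt{2\eps_n}+\sqrt{\cL_T}
\le\|e_T\|+2\sqrt{\cL_T}+\gamma
\le10\,C^2S\sqrt A\,\gamma .
\]
Together with Claim~\ref{cl:sup}, this proves
\[
\sup_{t\ge0}\|e_t\|^2\le
8000\,C^8S^4\exp(4aS)\Big(\frac{\log(3/\delta)}{m}+\eps_n+\eta\Big).
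\]
The theorem follows, because $4a\le\frac54C$ and
$C^8S^4\le(CS)^8=O(\exp(\frac34CS))$. \qed

\subsection{Proofs of the Preliminary Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
If a kernel has a continuous mixed derivative $\nabla_w\nabla_{w'}K$, then each of its
feature maps is $C^1$ \cite[Lemma 4.34]{SC08}. Thus
$\langle D\Phi(w)v,D\Phi(w')v\rangle=v^\top\nabla_w\nabla_{w'}K(w,w')v$, and
$\|D\Phi\|\le a$. For a segment $(z_s)_{s\in[0,1]}$ in $\bar\cS$, the same identity
gives
\[
\|(D\Phi(z_1)-D\Phi(z_0))v\|^2
=\int_0^1\!\!\int_0^1\partial_s\partial_t
\big[v^\top\nabla_w\nabla_{w'}K(z_s,z_t)v\big]\,ds\,dt
\le a^2\|z_1-z_0\|^2\|v\|^2 .
\]
For $w,w'\in\cS$ we have $\|P_w-P_{w'}\|\le\|w-w'\|$ and
$\|(I-P_w)(w-w')\|\le\frac12\|w-w'\|^2$. Indeed, the left sides vanish on $\R^d$, and
equal $\sin\alpha$ and $1-\cos\alpha$ for unit vectors at angle $\alpha$. So
$w\mapsto D\Phi(w)P_w$ is $2a$-Lipschitz on $\cS$, and Taylor's formula gives
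\[
\|\Phi(w)-\Phi(w')-D\Phi(w)P_w(w-w')\|\le\big(\tfrac a2+\tfrac a2\big)\|w-w'\|^2 .
\]
Average these two bounds over the neurons, using Cauchy--Schwarz for the first.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mf}]
The formula $\dot\xi_t=-P_{\xi_t}D\Phi(\xi_t)^*r_t$ gives the bound on $\|\dot\xi_t\|$,
and hence the bound on $\|\xi_t\|$. It also gives
$\dot\cL_t=2\,\E\langle r_t,D\Phi(\xi_t)\dot\xi_t\rangle=-2\,\E\|\dot\xi_t\|^2$. So
$\cL_t$ is nonincreasing, and $t\sqrt{\cL_t}\le\int_0^t\sqrt{\cL_s}\,ds\le S$. It
follows that $\int t\cL_t\,dt\le S\int\sqrt{\cL_t}\,dt\le S^2$ and that
$f_{\rho_t}\to f^*$. Finally, $\|f_\rho-f_{\rho_t}\|\le a(\kappa+\E_\rho\|w\|)$ because
$\Phi$ is $a$-Lipschitz, and we let $t\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $\theta:=\sqrt{\log(3/\delta)/m}\ge m^{-1/2}$. McDiarmid's inequality \cite{McD89}
says that if changing one of the independent variables $w_i$ changes
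$Y(w_1,\dots,w_m)$ by at most $b/m$, then $Y\le\E Y+b\theta$ outside an event of
probability at most $\exp(-2m\theta^2)\le\delta/2$.

The vectors $g_0$ and $\dot g_t$ are centered averages of the i.i.d.\ vectors
$\Phi(w_i)-\Phi(0)$ and $D\Phi(\xi_t(w_i))\dot\xi_t(w_i)$, whose norms are at most $aC$
and $a^2\sqrt{\cL_t}$. Computing variances gives $\E\|g_0\|\le aC\theta$ and
$\E\|\dot g_t\|\le a^2\sqrt{\cL_t}\,\theta$. Since $aC+a^2S\le C^2S$, we have
$\E G\le C^2S\theta$, and we may take $b=2C^2S$. This gives
$G\le3C^2S\theta\le\gamma$.

The variable $Z$ is the average of the terms $\int_0^Tt^2\|\dot\xi_t(w_i)\|^2dt$, which
lie in $[0,a^2S^2T]$ by Lemma~\ref{lem:mf}. Integrating by parts,
$\E Z=-\frac12\int_0^Tt^2\dot\cL_t\,dt\le\int_0^Tt\cL_t\,dt\le S^2$. Taking
$b=a^2S^2T$ gives $Z\le S^2+a^2S^2T\theta$, and $T\theta\le T\gamma\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gd}]
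Let $R(W):=\frac1{2m^2}\sum_{i,j}Q(W(i),W(j))$, which equals $\frac12\|f_W-f^*\|^2$
plus a constant, and define $\hat R$ from $\hat Q$ in the same way. Its gradient is
$\nabla\hat R(W)(i)=\frac1m\sum_j\nabla_w\hat Q(W(i),W(j))$. With $N:=\kappa+\|W\|$,
Assumption~\ref{as:data} and Lemma~\ref{lem:mf} give, on $\cS^m$,
\[
|\hat R-R|\le\tfrac12\eps_n,\quad
\|\nabla R(i)\|\le a^2N,\quad
\|(\nabla\hat R-\nabla R)(i)\|\le\eps_nN,\quad
\|\nabla^2\hat R\|\le3a^2 .
\]
Put $v_t:=-P_{W_t}\nabla\hat R(W_t)$, so that $\dot W_t=P_{W_t}v_{t_\eta}$. The
projection varies only on the sphere, where it is $1$-Lipschitz and $N=2$. So in both
geometries
\[
\|\dot v_t\|\le\big(3a^2+2(a^2+\eps_n)\big)\|\dot W_t\|\le3C\|v_{t_\eta}\| .
\]
Hence $\|v_t-v_{t_\eta}\|\le3C\eta\|v_{t_\eta}\|$. As $3C\eta\le0.3$, this implies
$\|v_t\|\ge0.7\|v_{t_\eta}\|$, and so
\begin{equation}\label{eq:step}
\|\dot W_t-v_t\|=\|P_{W_t}(v_{t_\eta}-v_t)\|\le5C\eta\|v_t\|\le\tfrac12\|v_t\| .
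\end{equation}
Both conclusions follow from \eqref{eq:step}. First,
$\frac{d}{dt}\hat R(W_t)=-\langle v_t,\dot W_t\rangle\le0$, so
$\cL(\hat\rho_t)-\cL(\hat\rho_s)=2(R(W_t)-R(W_s))\le2\eps_n$. Second,
$\zeta_t=(\dot W_t-v_t)+P_{W_t}(\nabla R-\nabla\hat R)(W_t)$, so
\[
\|\zeta_t\|\le5C\eta(a^2+\eps_n)N+\eps_nN\le2C^2(\eps_n+\eta)N .
\]
If $\|\Delta_t\|\le1$, then $N\le2\kappa+1\le5CS$, and the right side is at most
$\gamma^2$.
\end{proof}

\section{Conclusions and Future Work}

When $\sqrt{\cL_t}$ is integrable, the two energy inequalities of linear least squares
survive, with controlled defects, until the mean-field loss reaches the Monte-Carlo
scale. This gives the theorem of Glasgow and Bruna with the optimal dependence on the
width. The exponential factor in our bound comes only from the Gr\"onwall step in
Claim~\ref{cl:avg}. That is the step to improve in order to treat slower decay of the
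loss or long burn-in times, two questions raised in \cite{GB26} that we leave open.

\end{document}
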